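# The Computational Price of a Partial Ordering: Average-Case Hardness of Learning Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complete causal ordering reduces the learning of a directed acyclic graph (DAG) to regression. Methods that use only a partial ordering retain an exponential search over conditioning sets. We show that this search cannot be avoided, even when the edge weights are random and the data determine the answer. We study two-layer Gaussian DAGs with $p$ exposures, in which edges into some outcomes are absent with probability $p^{-a}$. The partial ordering is then statistically almost as informative as a complete one. For $a<1/2$, we recover the between-layer edges in polynomial time, whatever the DAG among the outcomes. For $a>1/2$, no polynomial-time method can always find even one absent edge, under the standard learning with errors assumption. The hardness persists, at every polynomial sample size, when all weights and outcome error variances are random, so that the distribution is almost surely faithful.

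## 1 Introduction

Learning a directed acyclic graph (DAG) from observational data is NP-hard (Chickering, 1996; Chickering et al., 2004). These results concern carefully designed scores and distributions. Causal discovery, however, is usually justified by an appeal to typical parameters, since randomly drawn weights give a faithful distribution with probability one (Spirtes et al., 2001). Typical instances can still be statistically difficult (Uhler et al., 2013). This leaves a basic question. If the weights are random and a polynomial sample determines the edges, can the edges be found in polynomial time?

With a complete causal ordering, regression suffices (Shojaie and Michailidis, 2010). Shojaie and Chen (2024) study the more realistic case where exposures $\mathcal X$ are known to precede outcomes $\mathcal Y$, and the target is the bipartite graph $H$ of direct effects. Their PODAG algorithm screens edges with two regressions and then searches over subsets of each conditional Markov blanket. The cost of that search can be exponential in the size of the blanket. Polynomial-time methods exist under further restrictions, such as equal error variances (Chen et al., 2019), and for other targets, such as certain ancestral relations (Asiedu and Watson, 2026).

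Exponential lower bounds are known for the number of conditional independence tests (Mokhtarian et al., 2021; Zhang et al., 2024; Franquesa Monés et al., 2026). We borrow from this literature the device of hiding a separating set in a clique. Such bounds do not apply to methods that use the numerical values of the covariances. The distinction matters with a partial ordering, because many exposures can share a separating set, and their regression coefficients can be pooled to find it.

In this paper, we determine when such pooling is computationally possible. In our model there are $p$ exposures and at most $p^\theta$ outcomes, for a small constant $\theta$. Edges into some of the outcomes are absent with probability $p^{-a}$, and the other direct effects are Gaussian. We prove the following.

1. For all $a\in(0,1)\setminus\{1/2\}$, $H$ can be recovered from $p^{2+O(\theta)}$ observations. Order $p^2$ observations are needed even with a complete ordering.
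2. For $a<1/2$, a polynomial-time algorithm succeeds at this sample size for every well-conditioned DAG among the outcomes.
3. For $a>1/2$, there is an explicit random model in which every polynomial-time method fails, at every polynomial sample size.
4. With a larger outcome layer, the gap remains when the within-layer parameters are random too.

The last two results assume only that learning with errors (LWE) is hard, which follows from the worst-case quantum hardness of lattice problems (Regev, 2009). We are not aware of an earlier average-case hardness result for learning faithful, fully observed Gaussian DAGs.

Section 2 formulates the problem, and Section 3 gives the algorithms. Section 4 presents the hardness theorem, and Section 5 extends it to random within-layer parameters. All proofs are in Appendix A.

## 2 Learning Direct Effects with Random Weights

### 2.1 Problem Formulation

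Let $X\sim N(0,I_p)$ contain the exposures, and let the outcomes $Y=(Y_0,\dots,Y_{q-1})$ satisfy
$$Y=BX+CY+\varepsilon,\qquad \varepsilon\sim N(0,D),\quad D=\operatorname{diag}(\sigma_j^2),$$
with $\varepsilon$ independent of $X$. Here $C$ is the weight matrix of an arbitrary DAG on the outcomes, and the support of $B$ is $H$. The total effects and the conditional covariance of $Y$ given $X$ are
$$\Gamma=(I-C)^{-1}B,\qquad \Sigma=(I-C)^{-1}D(I-C)^{-\top}.$$
We observe $n$ independent copies of $(X,Y)$ and know that $\mathcal X\prec\mathcal Y$.

Fix $a\in(0,1)\setminus\{1/2\}$, $\kappa\ge6$ and $0<\theta\le\min\{a,|a-1/2|,1-a\}/20$. Put
$$\alpha=p^{-a},\qquad R=p^\theta .$$

**Assumption 2.1 (Random direct effects).** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. For each $j$ in an unknown set $J$ of outcomes, each edge $k\to j$ is absent independently with probability $\alpha$. All other between-layer edges are present. Moreover, $B_{jk}=\sigma_j\xi_{jk}$, where the $\xi_{jk}$ are independent $N(0,1)$ on present edges and zero on absent edges.

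Write $Z_j=\{k:k\to j\notin H\}$. Probabilities include the randomness of $H$ and $B$. Limits are taken as $p\to\infty$, and "with high probability" means with probability tending to one, uniformly over $C$, $D$ and $J$. Implicit constants may depend on $a,\theta,\kappa$. Unlabelled norms are Euclidean or operator norms.

### 2.2 Absent Edges as Hidden Hyperplanes

Let $g_k=\Sigma^{-1/2}\Gamma_{\cdot k}$. Let $\nu_0,\dots,\nu_{q-1}$ be the columns of the orthogonal matrix $\Sigma^{-1/2}(I-C)^{-1}D^{1/2}$. For a set $T$ of outcomes and $j\notin T$, let $u(j,T)$ equal $1$ at $j$, $-\Sigma_{TT}^{-1}\Sigma_{Tj}$ on $T$, and $0$ elsewhere. Let $\nu(j,T)$ be the unit vector along $\Sigma^{1/2}u(j,T)$. Then $\langle\nu(j,T),g_k\rangle$ is the coefficient of $X_k$ in the regression of $Y_j$ on $(X,Y_T)$, divided by the residual standard deviation.

**Lemma 2.2.** *Under Assumption 2.1, the following hold.*

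1. *$g_k=\sum_j\xi_{jk}\nu_j$.*
2. *If $T$ consists of the outcomes preceding $j$ in a valid ordering, then $\nu(j,T)=\nu_j$.*
3. *For any $v=\nu(j,T)$ and any $i$, we have $(\Sigma^{1/2}v)_i(\Sigma^{-1/2}v)_i=1\{i=j\}$.*
4. *If $|J|=1$, then almost surely $X_k$ and $Y_j$ are dependent given $(X_{-k},Y_T)$, for every edge $k\to j$ and every $T\not\ni j$.*

Thus $k\to j$ is absent exactly when $g_k$ lies in the hyperplane $\nu_j^\perp$, and a complete ordering reveals that hyperplane. Part 3 reflects the support intersection used by Shojaie and Chen (2024) and, for root causes, by Schkoda and Janzing (2026). Part 4 is the layering-adjacency-faithfulness condition of Shojaie and Chen (2024).

Let $\widehat\Gamma$ and $\widehat\Sigma$ be the coefficients and the unbiased residual covariance from least squares regression of $Y$ on $X$. Let $\hat g_k$ and $\hat\nu(j,T)$ be the corresponding plug-in estimates.

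**Lemma 2.3.** *If $n\ge(p+q)^2$, then $(\widehat\Gamma-\Gamma,\widehat\Sigma)$ is independent of $B$, and with high probability*
$$\|\widehat\Sigma-\Sigma\|+\max_k\|\hat g_k-g_k\|+\max_{j,T}\|\hat\nu(j,T)-\nu(j,T)\|=O\big((q+\log p)/\sqrt n\big).$$

## 3 Learning Direct Effects from Partial Orderings

Both of our estimators start from the complete bipartite graph and compute a list of unit vectors. For each $v$ in the list, they delete the edges $k\to j$ with
$$j=\arg\max_i\,(\widehat\Sigma^{1/2}v)_i(\widehat\Sigma^{-1/2}v)_i,\qquad |\langle v,\hat g_k\rangle|\le p^{-1}R^{-3}.\tag{1}$$

### 3.1 Exhaustive Search

Call $v$ *supported* if $|\langle v,\hat g_k\rangle|\le p^{-1}R^{-7}$ for at least $\alpha p/2$ exposures. The first estimator applies (1) to every supported $\hat\nu(j,T)$. It looks for a conditioning set that removes many edges at once, in the spirit of Raskutti and Uhler (2018).

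**Theorem 3.1.** *Suppose Assumption 2.1 holds and $q\le R$.*

1. *If $n\ge p^{2+22\theta}$, exhaustive search recovers $H$ with high probability.*
2. *If $n=o(p^2)$ and $J\ne\varnothing$, every estimator recovers $H$ with probability at most $1/2+o(1)$, even when $C$, $D$ and $J$ are known.*

A complete ordering therefore saves at most a factor of order $p^{22\theta}$ in sample size. It also reduces the number of candidates from $q2^{q-1}$ to $q$.

### 3.2 A Polynomial-Time Algorithm

Lemma 2.2 gives a dictionary learning model (Spielman et al., 2012), but one in which almost all coefficients are nonzero. We initialize with a fourth-order moment matrix, as in independent component analysis (Cardoso and Souloumiac, 1993), and then refine locally. For a unit vector $z$ and $t=\langle z,g\rangle$, define
$$\Phi(g)=(t^2-1)(gg^\top-I)-2t(zg^\top+gz^\top)+2zz^\top .$$
Let $\psi_b$ be the odd function equal to $t$ on $[0,b]$, to $2b-t$ on $[b,2b]$, and to zero beyond $2b$.

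> **Algorithm 1: Learning between-layer edges without subset search**
>
> 1. Form $\lceil1/\theta\rceil+1$ disjoint batches of $N=\lfloor p/(\lceil1/\theta\rceil+1)\rfloor$ exposures.
> 2. *Screening.* Draw $z$ uniformly from the unit sphere. On the first batch, compute $\widehat M=(3\alpha N)^{-1}\sum_k\Phi(\hat g_k)$. Keep the unit eigenvectors with eigenvalue above $R^{-6}/2$. Set $r=R^{-10}$.
> 3. *Refinement.* While $r>p^{-1}R^{-5}$, take a new batch and set $b=r\log p$. Replace each kept $v$ by the unit vector along
> $$v'=v-\frac1{\alpha N}\sum_k\psi_b(\langle v,\hat g_k\rangle)(I-vv^\top)\hat g_k,$$
> and replace $r$ by $r/R$.
> 4. Apply (1) to each kept vector.

**Theorem 3.2.** *Suppose Assumption 2.1 holds, $q\le R$, $a<1/2$ and $n\ge p^{2+22\theta}$. Then Algorithm 1 runs in polynomial time and recovers $H$ with high probability.*

The theorem requires no sparsity, faithfulness or minimum edge weight within the outcome layer.

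## 4 Hardness of Learning from Partial Orderings

We now show that the exponent $1/2$ is optimal. A method is *efficient* if it is computed by randomized circuits of polynomial size. This includes all polynomial-time algorithms. Real inputs are rounded to polynomially many bits.

**Assumption 4.1 (LWE).** For every constant $c$, the following holds for all large $\ell$, all $N\le\ell^c$ and all primes $Q\le\ell^c$. Let $F\in\mathbb Z_Q^{N\times\ell}$ and $t\in\mathbb Z_Q^\ell$ be uniform, and let $e$ have independent $N(0,\ell)$ entries rounded to integers. No circuit of size $\ell^c$ distinguishes $(F,Ft+e\bmod Q)$ from a uniform pair with advantage greater than $\ell^{-c}$.

This is the usual LWE assumption with polynomial modulus. By Regev (2009), it follows from the worst-case hardness, for polynomial-size quantum circuits, of approximating the length of the shortest lattice vector within polynomial factors.

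**The hard model.** Let $m=\lfloor R/3\rfloor$. The outcomes are $Y_0$ and $m$ pairs $\{l^+,l^-\}$, so $q=2m+1$. Set $J=\{0\}$ and
$$\Sigma=I+ww^\top,\qquad w_0=1,\qquad w_{l^+}=w_{l^-}=m^{-1/2}.\tag{2}$$
Choose one member of each pair independently and uniformly. Order the chosen outcomes first, then $Y_0$, then the rest, by index within each group. Obtain $C$ and $D$ by regressing each outcome on its predecessors under $\Sigma$, and draw $B$ as in Assumption 2.1.

The eigenvalues of $\Sigma$ lie in $[1,4]$. The partial covariance of $Y_i$ and $Y_j$ given $(X,Y_T)$ is $w_iw_j/(1+\|w_T\|^2)\ge1/(4m)$. The outcomes thus form a complete DAG, and no dependence among them given $X$ cancels. Theorem 3.1 and Lemma 2.2(4) both apply.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, $1/2<a<1$, and $n$ is bounded by any polynomial in $p$. Let an efficient method receive $n$ observations from the hard model and output at most $p^{a-2\theta}$ exposures. The probability that any of them is a non-parent of $Y_0$ tends to zero. In particular, every efficient method recovers $H$ with probability $o(1)$.*

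For comparison, a random list of $p^{a+\theta}$ exposures contains a non-parent with high probability. Efficient methods are therefore barely better than guessing. This is so even though $\Sigma$ is known, and only $2m<p^\theta$ variables have unknown positions in the ordering.

The proof rests on the following result. For $s\in\{\pm1\}^m$, write
$$\mu_s=(c_0,\;c_1s/\sqrt m)\in\mathbb R^{m+1},\tag{3}$$
where $c_0^2+c_1^2=1$ and both coefficients are known and bounded below by a positive constant.

**Proposition 4.3.** *Suppose Assumption 4.1 holds and $1/2<a<1$. Let $0<h\le1/2$, with $1/h$ polynomially bounded. Draw $s$ uniformly, and let $Z$ contain each $k\le p$ independently with probability $\alpha$. Given $(s,Z)$, draw independently*
$$g_k\sim N\big(0,\,I-(1-h^2)\mu_s\mu_s^\top\big)\quad(k\in Z),\qquad g_k\sim N(0,I)\quad(k\notin Z).$$
*A list of at most $p^{a-2\theta}$ indices, computed efficiently from $g_1,\dots,g_p$, meets $Z$ with probability $o(1)$.*

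This is an average-case version of robust subspace recovery, whose worst case was studied by Hardt and Moitra (2013). It is known that LWE samples can be turned into Gaussian vectors concentrated near many equally spaced parallel hyperplanes (Bruna et al., 2021; Gupte et al., 2022). An absent edge, however, corresponds to a single hyperplane. Our additional step is to choose the spacing at random. The central hyperplane stays fixed, while the others blur into a bounded density. Mixing with ordinary Gaussian vectors then hides the blur whenever $p\alpha^2R^2\to0$.

## 5 Extension to Random Weights within Layers

The covariance (2) is highly structured, so one might hope that a random perturbation removes the difficulty. The reduction does not immediately exclude this. A perturbation makes $\nu_0$ depend nonlinearly on the hidden ordering, and a large polynomial sample could resolve that dependence. We use additional outcomes to mask it.

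Add $p$ further pairs of outcomes to the hard model, each outcome with loading $p^{-5/2}$, and call the resulting matrix $\Sigma_*=I+ww^\top$. Draw the ordering as before, with one member of every pair preceding $Y_0$. Given a covariance $\Sigma$ near $\Sigma_*$, obtain $C$ and $D$ from $\Sigma$ and this ordering. Draw $B$ as in Assumption 2.1 with $J=\{0\}$.

**Theorem 5.1.** *Let $1/2<a<1$. The following hold uniformly over all $\Sigma$ with $\|\Sigma-\Sigma_*\|\le p^{-3}$.*

1. *A single estimator recovers $H$ with high probability from $n=p^5$ observations.*
2. *Under Assumption 4.1, the conclusion of Theorem 4.2 holds for every polynomially bounded $n$, even when the method is given $\Sigma$.*

The radius does not depend on $n$, so the sample may be large enough to estimate the perturbation very accurately.

In particular, let $\Sigma^{-1}$ be Wishart with $p^8$ degrees of freedom and mean $\Sigma_*^{-1}$. For each ordering, this gives the standard prior of Geiger and Heckerman (2002) on $(C,D)$. Different outcomes have independent parameters, with inverse-gamma error variances and conditionally Gaussian weights.

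**Corollary 5.2.** *Let $1/2<a<1$. Under this prior, the distribution of $(X,Y)$ is almost surely faithful to the full DAG, and its skeleton can be recovered with high probability from $p^5$ observations. Under Assumption 4.1, every efficient method recovers the skeleton with probability $o(1)$, at every polynomial sample size, with or without the partial ordering.*

## 6 Discussion

A partial ordering can carry nearly all the statistical value of a complete ordering and still leave an intractable computation. In our model, the problem is tractable for all within-layer DAGs when $a<1/2$, and intractable for some when $a>1/2$. The lower bound covers constraint-based, score-based, Bayesian and continuous optimization methods alike. Corollary 5.2 shows that random parameters and faithfulness do not remove it.

The results have limits. Our hard models have a dense outcome layer and a nearly complete $H$, so they say nothing against efficient methods for graphs of small in-degree. We do not claim that they satisfy strong faithfulness with an inverse-polynomial margin. Corollary 5.2 concerns a prior with a particular center and an inverse-polynomial spread. Whether a similar gap holds under diffuse priors, or when a constant fraction of the edges is absent, remains open.

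## References

- Asiedu, S. and Watson, D. (2026). Causal ASCEND: Scalable two-tier causal discovery on high dimensional multi-omics data. arXiv:2607.04527.
- Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*.
- Cardoso, J.-F. and Souloumiac, A. (1993). Blind beamforming for non-Gaussian signals. *IEE Proceedings F*, 140.
- Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika*, 106.
- Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data*. Springer.
- Chickering, D. M., Heckerman, D. and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5.
- Franquesa Monés, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Annals of Statistics*, 30.
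- Goldwasser, S., Kalai, Y., Peikert, C. and Vaikuntanathan, V. (2010). Robustness of the learning with errors assumption. *ICS*.
- Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*.
- Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *COLT*.
- Håstad, J., Impagliazzo, R., Levin, L. and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28.
- Mokhtarian, E., Akbari, S., Ghassami, A. and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.
- Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7.
- Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.
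- Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56.
- Schkoda, D. and Janzing, D. (2026). Root cause analysis of outliers in unknown cyclic graphs. *AISTATS*. arXiv:2510.06995.
- Shojaie, A. and Chen, W. (2024). Learning directed acyclic graphs from partial orderings. arXiv:2403.16031.
- Shojaie, A. and Michailidis, G. (2010). Penalized likelihood methods for estimation of sparse high-dimensional directed acyclic graphs. *Biometrika*, 97.
- Spielman, D., Wang, H. and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. *COLT*.
- Spirtes, P., Glymour, C. and Scheines, R. (2001). *Causation, Prediction, and Search*. MIT Press.
- Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
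- Zhang, J., Shiragur, K. and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence queries. *AISTATS*.

## A Proofs

Distances between laws are total variation distances. *Negligible* means smaller than every inverse power of $p$. The law of the data depends only on $\Sigma$ and $g_1,\dots,g_p$. For fixed $\Sigma$, replacing each $g_k$ by $g_k'$ changes the law of the $n$ observations by a Kullback–Leibler divergence of
$$\tfrac n2\textstyle\sum_k\|g_k-g_k'\|^2.\tag{4}$$

### A.1 Proof of Results in Section 2

**Proof of Lemma 2.2.** Part 1 follows from $B=D^{1/2}\xi$. In part 2, $u(j,T)^\top$ is row $j$ of $I-C$, so $\Sigma^{1/2}u(j,T)=\Sigma^{-1/2}\Sigma u(j,T)=\sigma_j\nu_j$.

For part 3, $\Sigma^{-1/2}v$ vanishes outside $T\cup\{j\}$, and $\Sigma^{1/2}v$ vanishes on $T$. Only the $j$th product can be nonzero, and the products sum to $\|v\|^2=1$.

For part 4, let $J=\{i\}$ and condition on $H$. The variable $\langle\nu(j,T),g_k\rangle$ is a nondegenerate Gaussian unless $k\in Z_i$ and $\nu(j,T)=\pm\nu_i$. In that case parts 2 and 3 force $j=i$, so the edge is absent. ∎

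**Proof of Lemma 2.3.** Both $\widehat\Gamma-\Gamma$ and $\widehat\Sigma$ are functions of the design and the errors $(I-C)^{-1}\varepsilon$, which gives the independence.

For $N$ standard Gaussian vectors in $\mathbb R^d$ and $d+t\le N$, the sample second moment is within $O(\sqrt{(d+t)/N})$ of $I$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Section 4.6). Put $d_*=q+\log p$. With high probability, the Gram matrix of the design has smallest eigenvalue at least $n/2$, and $\|\widehat\Sigma-\Sigma\|=O(\sqrt{d_*/n})$. Gaussian norm bounds and a union bound then give
$$\max_k\|\widehat\Gamma_{\cdot k}-\Gamma_{\cdot k}\|=O(\sqrt{d_*/n}),\qquad \max_k\|\Gamma_{\cdot k}\|=O(\sqrt{d_*}).$$
Inversion and square roots are Lipschitz in operator norm on matrices with eigenvalues in $[1/(2\kappa),2\kappa]$, and principal submatrices inherit these eigenvalue bounds. Hence $\Sigma^{\pm1/2}$ and $\nu(j,T)$ are Lipschitz in $\Sigma$, uniformly in $j$, $T$ and $q$. The bound follows. ∎

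### A.2 Proof of Results in Section 3

Put $r_*=p^{-1}R^{-5}$, $\omega=p^{-1}R^{-7}$ and $\Delta=p^{-1}R^{-9}$. The choice of $\theta$ gives $\alpha\le R^{-20}$, $\alpha p\ge R^{20}$ and $\theta\le1/80$.

Let $I_k=\{j:k\in Z_j\}$. Given $I_k$, the vector $g_k$ is $N(0,I-\Pi)$, where $\Pi=\sum_{j\in I_k}\nu_j\nu_j^\top$.

**Lemma A.1.** *Let $g_k=\sum_j\xi_{jk}\nu_j$, where the $\nu_j$ form an orthonormal basis in dimension $d\le R$ and $\xi$ is as in Assumption 2.1. Suppose $\max_k\|\hat g_k-g_k\|\le\Delta$ with high probability. Fix a list of at most $4^d$ unit vectors, independent of $\xi$. With high probability, $\max_k\|g_k\|\le R$ and the following hold.*

1. *For every $j\in J$ and every unit $v$ within $r_*$ of $\pm\nu_j$, we have $\{k:|\langle v,\hat g_k\rangle|\le p^{-1}R^{-3}\}=Z_j$.*
2. *Every listed vector within $\Delta$ of some $\nu_j$, $j\in J$, is supported.*
3. *Every supported listed vector is within $r_*$ of some $\pm\nu_j$, $j\in J$.*

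*Proof.* By Gaussian, Chernoff and union bounds, the following hold with high probability for all $k$ and all $j\in J$: $\|g_k\|\le R$; $|Z_j|\ge\alpha p/2$; and $|\xi_{jk}|\ge p^{-1}R^{-2}$ whenever $k\notin Z_j$.

In part 1, $|\langle v,\hat g_k\rangle|$ differs from $|\xi_{jk}|$ by at most $r_*R+\Delta\le2p^{-1}R^{-4}$, which proves the claim. Part 2 follows from $\Delta(R+1)\le\omega$.

For part 3, let $v$ be farther than $r_*$ from every $\pm\nu_j$, $j\in J$. The conditional variance of $\langle v,g_k\rangle$ is $1$ if $I_k$ is empty, and at least $r_*^2/2$ if $|I_k|=1$. Therefore
$$\mathbb P\{|\langle v,g_k\rangle|\le2\omega\}=O\big(\omega+\alpha d\,\omega/r_*+\alpha^2d^2\big)=O(\alpha/R).$$
The probability that at least $\alpha p/2$ of these independent events occur is at most $\{O(1/R)\}^{\alpha p/2}$. This is $o(4^{-d})$, so a union bound finishes the proof. ∎

**Proof of Theorem 3.1.** For part 1, the errors in Lemma 2.3 are $O(p^{-1}R^{-10})=o(\Delta)$. The list of all $\hat\nu(j,T)$ is independent of $\xi$. By Lemma 2.2(2), it contains a vector within $\Delta$ of each $\nu_j$. Lemma A.1 now shows that the supported vectors produce exactly the sets $Z_j$, $j\in J$. By Lemma 2.2(3), the products in (1) are uniformly within $o(1)$ of $1\{i=j\}$, so each set is assigned to the correct outcome.

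For part 2, fix $j\in J$ and choose $\eta$ with $p\eta\to\infty$ and $n\eta^2\to0$. Let $N_0$ count the indices $k$ with $\xi_{jk}=0$, and let $N_1$ count those with $0<|\xi_{jk}|\le\eta$. Both means diverge. Form $\xi'$ by setting a uniformly chosen entry of the second kind to zero. Such an entry exists with high probability.

Given the two counts, $\xi'$ and $\xi$ have the same law. The likelihood ratio of the shifted counts to the original counts is
$$\frac{N_0}{N_1+1}\cdot\frac{\mathbb EN_1}{\mathbb EN_0},$$
which tends to one in probability. Thus the laws of $\xi'$ and $\xi$ are $o(1)$ apart, and an estimator has the same success probability under both, up to $o(1)$. By (4), the two data sets can be coupled to agree with high probability. Their graphs differ, so the two success probabilities sum to at most $1+o(1)$. ∎

**Proof of Theorem 3.2.** Here $\alpha\sqrt p\ge R^{20}$ and $N\asymp p$. We compute moments using the true $g_k$. We then bound the effect of replacing them by $\hat g_k$, on the event that $\|g_k\|\le R$ and $\|\hat g_k-g_k\|\le\Delta$ for all $k$.

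*Screening.* The Gaussian fourth-moment formula gives
$$\mathbb E[\Phi(g_k)\mid I_k,z]=(z^\top\Pi z)\Pi+2\Pi zz^\top\Pi.$$
This matrix has norm at most $3$. It vanishes for empty $I_k$ and equals $3\langle z,\nu_j\rangle^2\nu_j\nu_j^\top$ for $I_k=\{j\}$. Moreover, $\mathbb P\{I_k=\{j\}\}=\alpha(1-O(\alpha R))$ for $j\in J$, and $\mathbb P\{|I_k|\ge2\}\le\alpha^2R^2$.

Thus $\widehat M$ estimates $M=\sum_{j\in J}\langle z,\nu_j\rangle^2\nu_j\nu_j^\top$ with three sources of error. The bias is $O(\alpha R^2)$. Since $\mathbb E\|\Phi(g_k)\|_F^2=O(R^2)$, the root mean square fluctuation is $O(R/(\alpha\sqrt N))$. Using $\hat g_k$ contributes $O(R^3\Delta/\alpha)$. Hence $\|\widehat M-M\|=O(R^{-18})$ with high probability.

For fixed $v$ with $\|v\|\ge1$, we have $\mathbb P\{|\langle z,v\rangle|\le R^{-3}\}=O(R^{-5/2})$. Apply this to all $\nu_j$ and all $\nu_i\pm\nu_j$, $i\ne j$. With high probability, the numbers $\langle z,\nu_j\rangle^2$ are separated from each other and from zero by $R^{-6}$. By the Weyl and Davis–Kahan inequalities, the kept eigenvectors correspond bijectively to $J$, and each is within $O(R^{-12})$ of its $\pm\nu_j$.

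*Refinement.* The update is odd in $v$, so suppose that $\|v-\nu_j\|\le r$, with $r_*<r\le R^{-10}$. By Lemma 2.3, $v$ is independent of the true $g_k$ in the new batch. Condition on $v$, and write $P=I-vv^\top$ and $t=\langle v,g_k\rangle$. Gaussian integration by parts gives
$$\mathbb E[\psi_b(t)Pg_k\mid I_k]=-\mathbb E[\psi_b'(t)\mid I_k]\;P\Pi v.$$
There are three cases.

- If $I_k$ is empty, this is zero.
- If $I_k$ is nonempty and omits $j$, then $\|\Pi v\|\le r$ and $t$ has variance at least $1/2$. The expression is $O(br)$. This case has probability at most $\alpha R$.
- If $j\in I_k$, then $\|(I-\Pi)v\|\le r$. Hence $t$ has variance at most $r^2$, and $\mathbb E[\psi_b'(t)\mid I_k]$ is negligibly far from one. Also $\|P\Pi v\|=\|P(I-\Pi)v\|\le r$. This case has probability $\alpha$. Within it, $I_k=\{j\}$ except with conditional probability at most $\alpha R$, and then $P\Pi v=\langle v,\nu_j\rangle P\nu_j$.

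The update computed from the true $g_k$ therefore has mean
$$v+\langle v,\nu_j\rangle P\nu_j+O\big(Rr(b+\alpha)\big)=\nu_j+O(rR^{-8}),$$
where we used $\nu_j=\langle v,\nu_j\rangle v+P\nu_j$ and $1-\langle v,\nu_j\rangle\le r^2/2$. Since $|\psi_b|\le b$, its root mean square fluctuation is at most $b\sqrt R/(\alpha\sqrt N)=O(rR^{-19})$.

Using $\hat g_k$ changes a summand by $O(R\Delta)$, and only when $|t|\le3b$. That event has probability $O(\alpha+b)$. The change in $v'$ is thus bounded by a variable with mean $O(R\Delta(1+b/\alpha))=O(rR^{-3})$.

By Markov's inequality, $\|v'-\nu_j\|\le r/(2R)$ except with probability $O(R^{-2})$. Normalizing at most doubles the error. A union bound covers the at most $R$ vectors and the at most $\lceil1/\theta\rceil$ rounds. The final vectors are within $r_*$ of the $\pm\nu_j$, so Lemma A.1(1) and Lemma 2.2(3) finish the proof as before. ∎

### A.3 Proof of Results in Section 4

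We describe the reductions in real arithmetic. They use only arithmetic, fixed real constants, and sampling from uniform, Gaussian and one-dimensional discrete Gaussian laws. Polynomial-size circuits implement these steps to exponential accuracy, which changes the law of the rounded output negligibly.

The first lemma moves LWE to the torus $\mathbb T=\mathbb R/\mathbb Z$ with a binary secret. Its proof follows Goldwasser et al. (2010).

**Lemma A.2.** *Suppose Assumption 4.1 holds, and let $\beta>0$ with $1/\beta$ polynomially bounded. Draw $s\in\{\pm1\}^m$ uniformly. Draw $p$ independent points $y\in\mathbb T^{m+1}$, each with $y_1,\dots,y_m$ uniform and*
$$y_0+\textstyle\sum_ls_ly_l\equiv e\pmod 1,\qquad e\sim N(0,\beta^2).$$
*Every efficient test distinguishes these points from uniform points with advantage $o(1)$.*

*Proof.* Let $\ell=\lfloor\sqrt m\rfloor$, and take a polynomially bounded odd prime $Q\ge p^2/\beta$. Then $p$ and $Q$ are polynomially bounded in $\ell$. Let $e\sim N(0,\beta^2I_p)$. Shifting $e$ by a vector $x/Q$ changes its law by at most $\|x\|/(Q\beta)\le\|x\|/p^2$. All shifts below have $\mathbb E\|x\|=O(m\sqrt p)$, so each costs $o(1)$.

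Write the last $m$ coordinates of the points as $(U+V)/Q$, with $U$ uniform on $\mathbb Z_Q^{p\times m}$ and $V$ uniform on $[0,1)^{p\times m}$. After a shift by $Vs/Q$ and a change of sign, it suffices to show that $(U,\,Us/Q+e\bmod1)$ is indistinguishable from uniform. We make five replacements.

1. Replace $U$ by $F_1F_2+E$. Here $F_1\in\mathbb Z_Q^{p\times\ell}$ and $F_2\in\mathbb Z_Q^{\ell\times m}$ are uniform, and $E$ has independent LWE errors. Applying Assumption 4.1 to each of the $m$ columns shows that this is undetectable.
2. The second component is now $(F_1F_2s+Es)/Q+e$. Replace $Es$ by a fresh LWE error vector $e'$. This is a shift.
3. Replace $F_2s$ by an independent uniform $t\in\mathbb Z_Q^\ell$. Distinct sign vectors collide under $F_2$ with probability $Q^{-\ell}$. The leftover hash lemma (Håstad et al., 1999) therefore bounds the cost by $(Q^\ell2^{-m})^{1/2}=o(1)$.
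4. Replace $F_1t+e'$ by a uniform element of $\mathbb Z_Q^p$, using Assumption 4.1. A further shift, by a uniform element of $[0,1/Q)^p$, makes the second component uniform on $\mathbb T^p$ and independent of the first.
5. Undo step 1. ∎

**Proof of Proposition 4.3.** Let $\phi$ denote a standard Gaussian density, and let $\phi_\delta$ be the $N(0,\delta^2)$ density, where $\delta=h/\sqrt{1-h^2}$. Put
$$\Lambda=\operatorname{diag}(c_0,\,c_1/\sqrt m,\dots,c_1/\sqrt m).$$
We are given $p$ points that are either uniform or distributed as in Lemma A.2 with $\beta=R\delta$.

*Step 1: Lifting one point.* Draw $t$ uniformly from $[R,2R]$. Add independent $N(0,(t^2-R^2)\delta^2)$ noise to $y_0$. Then draw $g$ from $N(0,I_{m+1})$ conditioned on $t\Lambda g\equiv y\pmod1$. Its coordinates are independent discrete Gaussians.

Every diagonal entry of $t\Lambda$ is at least a constant times $\sqrt R$. By Poisson summation, the density $\rho_t$ of $t\Lambda g\bmod1$ under $N(0,I)$ is uniformly within a negligible amount of one. If $y$ has density $f$, the lifted vector has density
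$$\phi(g)f(t\Lambda g)/\rho_t(t\Lambda g).$$
A uniform point therefore gives a standard Gaussian vector, up to negligible error.

For a point from Lemma A.2, given $s$ and $t$, we have $f(y)=\sum_{i\in\mathbb Z}\phi_{t\delta}(y_0+\sum_ls_ly_l-i)$. Write $x=\langle\mu_s,g\rangle$. Up to negligible error in $L^1$, the lifted density is
$$\phi(g)\sum_{i\in\mathbb Z}t^{-1}\phi_\delta(x-i/t).\tag{5}$$

*Step 2: Averaging over the spacing.* We have $\mathbb E[1/t]=(\log2)/R$. Also $\phi(x)\phi_\delta(x)$ is $\{2\pi(1+\delta^2)\}^{-1/2}$ times the $N(0,h^2)$ density. Hence the term $i=0$ of (5) averages to $cP_s$, where
$$P_s=N\big(0,I-(1-h^2)\mu_s\mu_s^\top\big),\qquad c=\frac{\log2}{R\sqrt{2\pi(1+\delta^2)}}\asymp\frac1R.$$

For the other terms, consider the measure that puts mass $1/t$ at every $i/t$ with $i\ne0$, and average it over $t$. Substituting $v=i/t$, its density at $v>0$ is
$$\sum_{i:\,Rv\le i\le2Rv}\frac1R\cdot\frac vi\cdot\frac i{v^2}=\frac{\#\{i\in\mathbb Z:Rv\le i\le2Rv\}}{Rv}\le2.$$
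The same bound holds for $v<0$, and convolution with $\phi_\delta$ preserves it. Thus, given $s$, the lifted vector has law negligibly far from
$$cP_s+(1-c)P_s',\tag{6}$$
where $P_s'$ is a probability law with density at most $3\phi$.

*Step 3: Dilution.* Let $\lambda=\alpha/c=O(\alpha R)$. Form a set $\mathcal L$ containing each index independently with probability $\lambda$. For $k\in\mathcal L$, let $g_k$ be the lift of the $k$th point, using fresh randomness. For $k\notin\mathcal L$, draw $g_k\sim N(0,I)$. Run the given method on $g_1,\dots,g_p$, and accept if its list meets $\mathcal L$.

Suppose the points are uniform. Up to negligible error, the $g_k$ are independent of $\mathcal L$. The acceptance probability is at most $p^{a-2\theta}\lambda+o(1)=o(1)$.

Suppose instead that the points follow Lemma A.2, and condition on $s$. Replace the lifted laws by (6), at negligible cost. Let $Z\subseteq\mathcal L$ be the set of indices drawn from the component $P_s$. Each index belongs to $Z$ independently with probability $\lambda c=\alpha$. Given $k\notin Z$, the law of $g_k$ is
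$$(1-\lambda')N(0,I)+\lambda'P_s',\qquad \lambda'=\frac{\lambda-\alpha}{1-\alpha}\le\lambda.$$
Its density relative to $\phi$ is within $2\lambda$ of one, so its Kullback–Leibler divergence from $N(0,I)$ is at most $4\lambda^2$. The divergence of the joint law of $(Z,g_1,\dots,g_p)$ from the law in the proposition is thus at most
$$4p\lambda^2=O(p^{1-2a+2\theta})=o(1).$$
Since $Z\subseteq\mathcal L$, the acceptance probability is at least the success probability of the method, minus $o(1)$. Lemma A.2 forces this to tend to zero. ∎

**Proof of Theorem 4.2.** We first compute $\nu_0$, treating (2) and the matrix $\Sigma_*$ of Section 5 together. Let $T$ be the set of predecessors of $Y_0$, and let $\mathbf 1_i$ denote the coordinate vectors. For each pair, put $f_l=(\mathbf 1_{l^+}-\mathbf 1_{l^-})/\sqrt2$ and let $w_l$ be the common loading. Set $s_l=1$ if $l^-\in T$, and $s_l=-1$ otherwise.

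The number $\chi=1+\|w_T\|^2\in[2,3]$ does not depend on $T$. By the Sherman–Morrison formula, $\Sigma_{TT}^{-1}\Sigma_{T0}=w_T/\chi$. Hence
$$u(0,T)=u_*+\frac1{\sqrt2\,\chi}\sum_lw_ls_lf_l,\qquad u_*=\mathbf 1_0-\frac{w-\mathbf 1_0}{2\chi}.\tag{7}$$
The $f_l$ are orthonormal and are orthogonal to $w$ and $u_*$. So $\Sigma^{1/2}f_l=f_l$, and $\Sigma^{1/2}u_*$ is orthogonal to every $f_l$. Its norm lies between two positive constants. Let $f_0$ be its direction.

For the model (2), equation (7) shows that $\nu_0=\mu_s$ in the coordinates $f_0,\dots,f_m$, with $c_0,c_1$ as in (3) and $s$ uniform.

Take the vectors of Proposition 4.3 with $h=1/(np)$, and complete them with independent standard Gaussian coordinates orthogonal to $f_0,\dots,f_m$. Set $\Gamma_{\cdot k}=\Sigma^{1/2}g_k$, and generate $n$ observations with $X\sim N(0,I_p)$ and $Y\mid X\sim N(\Gamma X,\Sigma)$. This is efficient and uses neither $s$ nor $Z$.

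These $g_k$ can be coupled with those of the hard model so that $Z=Z_0$, and so that they differ only by $N(0,h^2)$ multiples of $\mu_s$ for $k\in Z$. The expectation of (4) is at most $nph^2/2=o(1)$. The two joint laws of the absent edges and the data are therefore $o(1)$ apart, and Proposition 4.3 gives the first claim. The second follows because $Z_0$ is nonempty with high probability. ∎

### A.4 Proof of Results in Section 5

The next lemma shows that the hidden positions of the additional outcomes act as independent noise. It uses a second-moment calculation familiar from sparse regression (Reeves et al., 2019).

**Lemma A.3.** *Let $K\to\infty$ with $K^2=o(p)$. Let $0<\sigma\le1/p$, with $1/\sigma$ polynomially bounded. Suppose the vectors $v_\tau$, $\tau\in\{\pm1\}^p$, satisfy*
$$\langle v_\tau,v_{\tau'}\rangle=\tau^\top\tau'/p+O(1/p)$$
*uniformly. Draw $\tau$ uniformly, and draw independent standard Gaussian vectors $x_i$ and scalars $e_i$, for $i\le K$. Put $y_i=\langle v_\tau,x_i\rangle+\sigma e_i$. Then the law of $(x,y)$ is within $o(1)$ of the law under which $y\sim N(0,I_K)$ is independent of $x$.*

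*Proof.* Let $\pi_x$ be the density of $y$ given $x$, and let $\mathcal A=\{\|y\|^2\le2K\}$. This event has probability $1-o(1)$ under both laws. By the Cauchy–Schwarz inequality, the distance is at most
$$o(1)+\Big\{\mathbb E\int_{\mathcal A}\frac{(\pi_x-\phi)^2}{\phi}\Big\}^{1/2}.$$
Expanding the square, it suffices to show that $\mathbb E\int_{\mathcal A}\pi_x^2/\phi\le1+o(1)$.

For independent uniform $\tau,\tau'$, let $f$ be the joint density of $\langle v_\tau,x_1\rangle+\sigma e$ and $\langle v_{\tau'},x_1\rangle+\sigma e'$, with independent standard Gaussians $e,e'$. Then
$$\mathbb E\int_{\mathcal A}\frac{\pi_x^2}{\phi}=\mathbb E_{\tau,\tau'}\int_{\mathcal A}\prod_{i=1}^K\frac{f(y_i,y_i)}{\phi(y_i)}\,dy.$$
Put $\rho=\tau^\top\tau'/p$. For a bivariate normal density with unit variances and covariance $\rho$, direct integration gives
$$\int\frac{f(y,y)}{\phi(y)}\,dy=\frac1{1-\rho}.$$
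This integral is a smooth function of the covariance matrix in a neighborhood of these matrices with $|\rho|\le1/2$. Our covariance differs from them by $O(1/p)$. Pairs with $|\rho|\le1/2$ therefore contribute at most
$$(1+O(1/p))^K\,\mathbb Ee^{2K|\rho|}=1+o(1),$$
because $K\rho$ is sub-Gaussian with variance parameter $K^2/p\to0$.

The remaining pairs have probability at most $2e^{-p/8}$. On $\mathcal A$, we have $1/\phi(y)\le(2\pi)^{K/2}e^K$. Also $\int f(y,y)\,dy\le(4\pi\sigma^2)^{-1/2}$, since this integral is the density at zero of the difference of the two coordinates. These pairs contribute at most $2e^{-p/8}(e/\sigma)^K=o(1)$. ∎

**Proof of Theorem 5.1.** Let $s$ contain the signs of the original $m$ pairs, and let $\tau$ contain those of the $p$ new pairs. Put $\bar\tau=p^{-1/2}\sum_l\tau_lf_l$, summing over the new pairs. By (7), under $\Sigma_*$ the vector $\nu_0$ is proportional to $\mu_s+h\bar\tau$, where $h=c_1p^{-2}$.

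The map $\Sigma\mapsto\nu(0,T)$ is uniformly Lipschitz, as shown in the proof of Lemma 2.3. For $\|\Sigma-\Sigma_*\|\le p^{-3}$, it follows that
$$\nu_0\propto\mu_s+hv_\tau,\qquad v_\tau\perp\mu_s,\qquad\|v_\tau-\bar\tau\|=O(1/p).\tag{8}$$
The vector $v_\tau$ may also depend on $s$ and $\Sigma$.

*Part 1.* Condition on the ordering, and write
$$g_k=\zeta_k-1\{k\in Z_0\}\langle\nu_0,\zeta_k\rangle\nu_0,$$
with independent $\zeta_k\sim N(0,I_q)$. Define $g_k'$ in the same way, with $\mu_s$ in place of $\nu_0$. Since $\|\nu_0-\mu_s\|=O(p^{-2})$ and $q\le3p$, we have $\max_k\|g_k-g_k'\|=O(p^{-3/2})$ with high probability. With $n=p^5$, Lemma 2.3 then gives
$$\max_k\|\hat g_k-g_k'\|=O(p^{-3/2})=o(\Delta).$$

Project onto the known space spanned by $f_0,\dots,f_m$, whose dimension is at most $R$. Lemma A.1 applies to the projected vectors, with the single hyperplane $\mu_s^\perp$ and the list of all $2^m$ vectors (3). With high probability a supported candidate exists, and thresholding any supported candidate as in (1) returns $Z_0$.

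*Part 2.* Condition on $s$ and $Z_0$. With high probability $|Z_0|\le K:=\lceil2\alpha p\rceil$, and $K^2=o(p)$ because $a>1/2$. The vectors $g_k$ with $k\notin Z_0$ are standard Gaussian and independent of $\tau$.

For $k\in Z_0$, let $x_k$ be the projection of $g_k$ onto $\mu_s^\perp$. Since $g_k\perp\nu_0$, equation (8) gives
$$g_k=x_k-h\langle v_\tau,x_k\rangle\mu_s.$$
We make three changes. Each alters the law of the data by $o(1)$.

1. Given $\tau$, the covariance of $x_k$ differs from the identity on $\mu_s^\perp$ by a rank-one matrix of norm $O(h^2)$. Replace the $x_k$ by standard Gaussians on this subspace. The cost is $O(Kh^2)$.
2. Replace $\langle v_\tau,x_k\rangle$ by $y_k=\langle v_\tau,x_k\rangle+\sigma e_k$, with $\sigma=1/(np)$. The expectation of (4) is at most $nKh^2\sigma^2/2$.
3. Average over $\tau$, and replace the $y_k$ by independent standard Gaussians. Lemma A.3 applies by (8), and using fewer than $K$ vectors cannot increase the distance.

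Now $g_k\sim N(0,I-(1-h^2)\mu_s\mu_s^\top)$ independently for $k\in Z_0$. This is the law of Proposition 4.3, completed with independent Gaussian coordinates. As in the proof of Theorem 4.2, a circuit with $\Sigma$ built in can generate the data from these vectors. Proposition 4.3 therefore gives the conclusion along every sequence of admissible $\Sigma$, and hence uniformly. ∎

**Proof of Corollary 5.2.** The covariance bound quoted in the proof of Lemma 2.3 gives $\|\Sigma-\Sigma_*\|=O(p^{-7/2})$ with high probability, so Theorem 5.1 applies. The outcomes almost surely form a complete DAG, and there are no edges among the exposures. Recovering the skeleton is therefore equivalent to recovering $H$.

Given the DAG, its weights and outcome error variances have a joint density. Unfaithful parameters form a Lebesgue null set (Spirtes et al., 2001, Theorem 3.2). Fixing the exposure variances at one does not affect this, since rescaling an exposure preserves conditional independence. The distribution is thus almost surely faithful. ∎
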